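\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eo}{\mathcal{E}_h^{o}}
\newcommand{\ED}{\mathcal{E}_h^{D}}
\newcommand{\EN}{\mathcal{E}_h^{N}}
\newcommand{\VDG}{\bm{V}^{\mathrm{DG}}}
\newcommand{\VCR}{\bm{V}^{\mathrm{CR}}}
\newcommand{\Z}{\bm{\mathcal{Z}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bn}{\bm{n}}
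\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}

\title[A short analysis of a DG preconditioner for elasticity]
{A short convergence proof for a subspace correction method for
discontinuous Galerkin linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ayuso de Dios, Georgiev, Kraus and Zikatanov showed that a block diagonal
preconditioner for the piecewise linear symmetric interior penalty
discretization of isotropic elasticity is uniform in the mesh size and the
Lam\'e parameters. We give a short, self-contained proof, based on one
integration by parts and one inequality on a single simplex. It covers
displacement, mixed and traction free boundary conditions on conforming,
shape regular meshes in two and three dimensions. As in the original proof,
the two blocks are solved exactly, and the penalty is assumed large enough
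to make the reduced integration form nonnegative. The constants are explicit:
in two dimensions the condition number is less than $14$.
\end{abstract}

\maketitle

\section{Introduction}

Low order conforming elements lock when an elastic material is nearly
incompressible. The Crouzeix--Raviart element avoids locking, but it lacks a
discrete Korn inequality when tractions are prescribed \cite{Falk}. The
interior penalty method of Hansbo and Larson \cite{HL} deals with both
difficulties by using two penalties. A strong one acts on the mean values of
the jumps, and a weaker one acts on the full jumps.

A preconditioner for this method was proposed by Ayuso de Dios, Georgiev,
Kraus and Zikatanov \cite{AGKZ}. It splits the piecewise linear discontinuous
Galerkin (DG) space into the Crouzeix--Raviart space $\VCR$ and a complement
$\Z$, and it discards the coupling between the two. The splitting goes back
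to \cite{AZ,BS}. For scalar diffusion problems, the DG form $\A$ is
spectrally equivalent to a reduced integration form $\A_0$ for which the
splitting is orthogonal \cite{AZ,AHZZ}. In elasticity this equivalence can
fail under traction conditions. The main result of \cite{AGKZ}, Theorem~4.3,
states that the preconditioner is uniform nevertheless, for every type of
boundary condition. (Statement numbers refer to the arXiv version.)

The only earlier proof known to us is the one in \cite{AGKZ}. It expands the
jumps of a function in $\Z$ in a face basis and compares two global matrices.
Their sparsity is described by three families of incidence sets, whose
cardinalities are bounded in an appendix, and a row sum estimate completes the
comparison. This gives a strengthened Cauchy--Schwarz inequality for the
penalty term, then one for $\A$, and finally the theorem.

Our proof needs no global basis, matrices or incidence sets, and it does not
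pass through a strengthened Cauchy--Schwarz inequality. Instead we bound the
energy of one component:
\begin{equation}\label{eq:intro}
\A(\bz,\bz)\le\rho\,\A(\bv+\bz,\bv+\bz),\qquad \bv\in\VCR,\quad\bz\in\Z .
\end{equation}
The reason for \eqref{eq:intro} is that the values of $\bz$ at the face
barycenters are fixed multiples of the mean jumps of $\bv+\bz$, and these
values control $\bz$ on each simplex separately. Applying \eqref{eq:intro} to
$\gamma\bv\pm\bz$, where $\gamma^2=1-1/\rho$, gives the theorem at once. The
whole argument consists of Lemma~\ref{le:energy}, Proposition~\ref{pr:jump},
Lemma~\ref{le:stable} and this substitution. It uses the same assumption as
\cite{AGKZ}, namely $\A_0\ge0$, and recovers the same constant $\gamma$. It
also bounds that constant more tightly: in two dimensions we get
$\gamma^2\le 3/4$, where the estimate in \cite{AGKZ} gives
$\gamma^2\le124/125$.

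Several of the ideas are known. Lemma~\ref{le:energy} is a form of the
orthogonality in \cite{AZ} and \cite[Lemma~3.2]{AGKZ}, and its proof treats
the consistency term as a volume integral, as is done with liftings in
\cite{ABCM}. Proposition~\ref{pr:jump} is an explicit version of
\cite[Proposition~3.4]{AGKZ}, with a different proof. Controlling one
component of a DG function by its jumps is a standard device in
preconditioning \cite{DLVZ,BCD}. The relation between the norm of a projection
and the angle between two subspaces is classical \cite{Szyld}, as is the
elementwise estimation of such angles \cite{EV,AB}. Our contribution is the
short route that these ideas give to the theorem, together with the explicit
constants. No result from these papers is used without proof.

We fix the discretization in \S\ref{sec:dg} and establish two properties of
the splitting in \S\ref{sec:split}. The preconditioner and the proof of the
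theorem are in \S\ref{sec:prec}. In \S\ref{sec:num} we compare the bounds with
the computations reported in \cite{AGKZ}.

\section{Interior penalty discretization of linear elasticity}\label{sec:dg}

This section recalls the model problem and the bilinear forms of
\cite{HL,AGKZ}.

\subsection{Problem formulation and notation}
Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded polygon or polyhedron
with boundary $\Gamma_D\cup\Gamma_N$, where either part may be empty. The
displacement satisfies
\[
-\operatorname{div}\C\eps(\bu)=\bm{f}\ \text{ in }\Omega,\qquad
\bu=\bm{0}\ \text{ on }\Gamma_D,\qquad
(\C\eps(\bu))\bn=\bm{g}_N\ \text{ on }\Gamma_N .
\]
Here $\eps(\bu)$ is the symmetric gradient and
$\C\tau=2\mu\tau+\lambda\operatorname{trace}(\tau)I$, with constants $\mu>0$
and $\lambda\ge0$. We set $\beta_0=d\lambda+2\mu$ and $\beta_1=2\mu$.

\subsection{Meshes, traces and finite element space}\mbox{}

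\noindent{\bf Partition.}
Let $\Th$ be a conforming simplicial mesh, each of whose boundary faces lies
in $\Gamma_D$ or in $\Gamma_N$. The interior, Dirichlet and Neumann faces form
the sets $\Eo$, $\ED$ and $\EN$. The penalized faces are $\E=\Eo\cup\ED$. A
face $E$ has barycenter $m_E$, measure $|E|$ and diameter $h_E$. We put
\begin{equation}\label{eq:omega}
c_E=\frac{|E|}{h_E},\qquad
\omega=\max_{T\in\Th}\ \max_{E,E'\subset\partial T}\frac{c_E}{c_{E'}} .
\end{equation}
If $d=2$, then $\omega=1$. If $d=3$, then $\omega$ is bounded in terms of the
shape regularity of $\Th$.

\noindent{\bf Averages and jumps.}
On an interior face $E$ we fix a unit normal $\bn_E$, pointing from $T^+$ to
$T^-$, and write $\avg{\bu}=\frac12(\bu^++\bu^-)$ and
$\jump{\bu}=\bu^+-\bu^-$. On a boundary face, $\bn_E$ points outward and
$\avg{\bu}=\jump{\bu}=\bu$. The outward normal of an element $T$ on $E$ is
$\bn_{E,T}$.

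\noindent{\bf The DG space.}
The space $\VDG$ consists of all vector fields $\bu$ whose restriction $\bu_T$
to each $T\in\Th$ is affine. The $d+1$ values $\bu_T(m_E)$,
$E\subset\partial T$, can be prescribed freely and determine $\bu_T$. The mean
of $\bu_T$ over $E$ equals $\bu_T(m_E)$.

\subsection{The bilinear forms}
For $\bu,\bw\in\VDG$ let
\begin{gather*}
(\bu,\bw)_\C=\sum_{T\in\Th}\int_T\C\eps(\bu):\eps(\bw),\qquad
\|\bu\|_\C^2=(\bu,\bu)_\C,\\
M(\bu,\bw)=\sum_{E\in\E}c_E\,\jump{\bu}(m_E)\cdot\jump{\bw}(m_E),\qquad
J(\bu,\bw)=\sum_{E\in\E}\frac{c_E}{|E|}\int_E\jump{\bu}\cdot\jump{\bw}.
\end{gather*}
Given penalty parameters $\alpha_0,\alpha_1>0$, the reduced integration form
and the symmetric interior penalty form are
\begin{align*}
\A_0(\bu,\bw)&=(\bu,\bw)_\C
-\sum_{E\in\E}\int_E\Big(\avg{\C\eps(\bu)}\bn_E\cdot\jump{\bw}
+\avg{\C\eps(\bw)}\bn_E\cdot\jump{\bu}\Big)+\alpha_0\beta_0M(\bu,\bw),\\
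\A(\bu,\bw)&=\A_0(\bu,\bw)+\alpha_1\beta_1J(\bu,\bw).
\end{align*}
We abbreviate $\A(\bu,\bu)$ to $\A(\bu)$, and likewise for the other forms.
Jensen's inequality on each face gives $M(\bu)\le J(\bu)$.

As in the proof of \cite[Lemma~4.2]{AGKZ}, we take $\alpha_0$ so large that
\begin{equation}\label{eq:H}
\A_0(\bu)\ge0\qquad\text{for all }\bu\in\VDG .
\end{equation}
Remark~\ref{re:threshold} gives a sufficient value of $\alpha_0$ that depends
only on the shape regularity.

\section{Space decomposition}\label{sec:split}

We now describe the splitting and prove the two facts about it that we need.
The subspaces are
\begin{align*}
\VCR&=\{\bv\in\VDG:\ \jump{\bv}(m_E)=\bm{0}\ \text{ for all }E\in\Eo\cup\ED\},\\
\Z&=\{\bz\in\VDG:\ \avg{\bz}(m_E)=\bm{0}\ \text{ for all }E\in\Eo\cup\EN\}.
\end{align*}
The conditions on boundary faces are those of the decomposition in
\cite[Proposition~3.1]{AGKZ}. Inspecting one face at a time, we see that
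$\bz\in\Z$ and $\bu-\bz\in\VCR$ hold exactly when
\begin{equation}\label{eq:z}
\bz^\pm(m_E)=\pm\tfrac12\jump{\bu}(m_E)\ \text{ on }\Eo,\qquad
\bz(m_E)=\jump{\bu}(m_E)\ \text{ on }\ED,\qquad
\bz(m_E)=\bm{0}\ \text{ on }\EN .
\end{equation}
Hence $\VDG=\VCR\oplus\Z$. From now on $\bu=\bv+\bz$ denotes this
decomposition. By \eqref{eq:z},
\begin{equation}\label{eq:values}
\sum_{T\in\Th}\sum_{E\subset\partial T}c_E|\bz_T(m_E)|^2
\le M(\bz)=M(\bu)\le J(\bu).
\end{equation}

\begin{lemma}\label{le:energy}
For every $\bu=\bv+\bz\in\VDG$,
\[
\A_0(\bu)=\|\bv\|_\C^2+\A_0(\bz),\qquad
\A_0(\bz)=\alpha_0\beta_0M(\bz)-\|\bz\|_\C^2 .
\]
\end{lemma}

\begin{proof}
The stress $\sigma=\C\eps(\bu)$ is symmetric and constant on each element. The
divergence theorem and \eqref{eq:z} therefore give
\[
(\bu,\bz)_\C=\sum_{T\in\Th}\sum_{E\subset\partial T}
|E|\,\sigma_T\bn_{E,T}\cdot\bz_T(m_E)
=\sum_{E\in\E}\int_E\avg{\sigma}\bn_E\cdot\jump{\bu}.
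\]
Consequently
\[
\A_0(\bu)=\|\bu\|_\C^2-2(\bu,\bz)_\C+\alpha_0\beta_0M(\bz)
=\|\bv\|_\C^2-\|\bz\|_\C^2+\alpha_0\beta_0M(\bz).
\]
The case $\bv=\bm{0}$ is the second identity, and the first follows.
\end{proof}

\subsection{Jumps of the functions in $\Z$}
On $\Z$, the mean jumps control the full jumps. This comes from an inequality
on a single simplex.

\begin{proposition}\label{pr:jump}
With $\rho=2d\omega$, we have $J(\bz)\le\rho M(\bz)$ for all $\bz\in\Z$.
\end{proposition}

\begin{proof}
Every affine function $p$ on a simplex $T$ satisfies
\begin{equation}\label{eq:local}
\sum_{E\subset\partial T}\frac1{|E|}\int_Ep^2\le d\sum_{E\subset\partial T}p(m_E)^2 .
\end{equation}
To see this, let $p_0,\dots,p_d$ be the vertex values, let $E_i$ be the face
opposite vertex $i$, and put $s_i=\sum_{j\ne i}p_j=d\,p(m_{E_i})$. The product
of the $j$th and $k$th barycentric coordinates of a face has mean
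$(1+\delta_{jk})/(d(d+1))$. Thus
\[
\sum_i\frac1{|E_i|}\int_{E_i}p^2
=\sum_i\frac{s_i^2+\sum_{j\ne i}p_j^2}{d(d+1)}
=\frac{\sum_is_i^2+d\sum_jp_j^2}{d(d+1)}\le\frac1d\sum_is_i^2,
\]
because $\sum_is_i^2=(d-1)(\sum_jp_j)^2+\sum_jp_j^2\ge\sum_jp_j^2$. This is
\eqref{eq:local}.

Now use $|\bz^+-\bz^-|^2\le2|\bz^+|^2+2|\bz^-|^2$, then \eqref{eq:local} for
each component of $\bz_T$ together with \eqref{eq:omega}, and finally
\eqref{eq:values}:
\[
J(\bz)\le2\sum_{T\in\Th}\sum_{E\subset\partial T}\frac{c_E}{|E|}\int_E|\bz_T|^2
\le2d\omega\sum_{T\in\Th}\sum_{E\subset\partial T}c_E|\bz_T(m_E)|^2
\le2d\omega M(\bz).\qedhere
\]
\end{proof}

The value $d$ in \eqref{eq:local} matters only for the explicit bound. With
an unspecified constant depending on $d$, the inequality is immediate, since
both sums are affinely invariant squared norms on a finite dimensional space.

\begin{remark}\label{re:threshold}
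Assumption \eqref{eq:H} holds whenever
\[
\alpha_0\ge\alpha_*:=\max_{T\in\Th}\frac1{|T|}\sum_{E\subset\partial T}h_E|E| ,
\]
and $\alpha_*$ is bounded in terms of the shape regularity. Indeed,
$|T|\nabla\bz_T=\sum_{E\subset\partial T}|E|\,\bz_T(m_E)\otimes\bn_{E,T}$, so
the Cauchy--Schwarz inequality gives
$|T|\,|\nabla\bz_T|^2\le\alpha_*\sum_{E\subset\partial T}c_E|\bz_T(m_E)|^2$.
Since $\C\eps(\bz):\eps(\bz)\le\beta_0|\nabla\bz|^2$, we obtain
$\|\bz\|_\C^2\le\alpha_*\beta_0M(\bz)$ from \eqref{eq:values}. By
Lemma~\ref{le:energy},
\begin{equation}\label{eq:coercive}
\A_0(\bu)\ge(\alpha_0-\alpha_*)\beta_0M(\bz).
\end{equation}
\end{remark}

\section{Preconditioning}\label{sec:prec}

The preconditioner of \cite{AGKZ} is the block diagonal part of $\A$,
\[
\B(\bv+\bz,\bm{\varphi}+\bm{\zeta})=\A(\bv,\bm{\varphi})+\A(\bz,\bm{\zeta}),
\qquad \bv,\bm{\varphi}\in\VCR,\quad\bz,\bm{\zeta}\in\Z .
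\]
It is applied by two independent solves.

\begin{algorithm}
Given a residual functional $r$ on $\VDG$:
\begin{enumerate}
\item compute $\bz\in\Z$ with $\A(\bz,\bm{\zeta})=r(\bm{\zeta})$ for all
$\bm{\zeta}\in\Z$;
\item compute $\bv\in\VCR$ with $\A(\bv,\bm{\varphi})=r(\bm{\varphi})$ for all
$\bm{\varphi}\in\VCR$;
\item return $\bv+\bz$.
\end{enumerate}
\end{algorithm}

In the traction free case $\A$ vanishes on the rigid motions, and the solves
and condition numbers are understood modulo its kernel. The estimates below
hold on all of $\VDG$ and do not require $\A$ to be definite.

\subsection{Convergence analysis}
We first show that the $\Z$-component is stable in energy.

\begin{lemma}\label{le:stable}
Assume \eqref{eq:H} and let $\rho=2d\omega$. Then $\A(\bz)\le\rho\,\A(\bu)$
for all $\bu=\bv+\bz\in\VDG$.
\end{lemma}

\begin{proof}
By \eqref{eq:H} and Lemma~\ref{le:energy}, $0\le\A_0(\bz)\le\A_0(\bu)$. By
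Proposition~\ref{pr:jump} and \eqref{eq:values}, $J(\bz)\le\rho J(\bu)$. Hence
\[
\A(\bz)=\A_0(\bz)+\alpha_1\beta_1J(\bz)
\le\A_0(\bu)+\rho\,\alpha_1\beta_1J(\bu)\le\rho\,\A(\bu).\qedhere
\]
\end{proof}

The theorem of \cite{AGKZ} now follows by a substitution.

\begin{theorem}\label{th:main}
Assume \eqref{eq:H}, and let $\gamma=\sqrt{1-1/\rho}$ with $\rho=2d\omega$.
Then, for displacement, mixed or traction free boundary conditions,
\begin{equation}\label{eq:main}
\frac1{1+\gamma}\,\A(\bu,\bu)\le\B(\bu,\bu)\le\frac1{1-\gamma}\,\A(\bu,\bu)
\qquad\text{for all }\bu\in\VDG .
\end{equation}
The constant $\gamma<1$ depends only on $d$ and $\omega$. In particular, on
shape regular meshes it is bounded away from $1$ independently of the mesh
size, $\lambda$ and $\mu$.
\end{theorem}

\begin{proof}
Let $\bu=\bv+\bz$. Lemma~\ref{le:stable}, applied to $\gamma\bv\pm\bz$, gives
\[
(1-\gamma^2)\A(\bz)\le\A(\gamma\bv\pm\bz)
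=\gamma^2\A(\bv)\pm2\gamma\A(\bv,\bz)+\A(\bz).
\]
Cancelling $\A(\bz)$ and dividing by $\gamma>0$, we find
\begin{equation}\label{eq:cross}
2|\A(\bv,\bz)|\le\gamma\big(\A(\bv)+\A(\bz)\big).
\end{equation}
This says that $|\A(\bu)-\B(\bu)|\le\gamma\B(\bu)$, which is \eqref{eq:main}.
\end{proof}

\begin{remark}
The strengthened Cauchy--Schwarz inequality of \cite[Lemma~4.2]{AGKZ} is a
consequence. Replacing $\bv$ by $t\bv$ in \eqref{eq:cross} and taking the
discriminant in $t$ gives $\A(\bv,\bz)^2\le\gamma^2\A(\bv)\A(\bz)$.

Nothing is lost in the constant either. The proof in \cite{AGKZ} yields
$\gamma^2=1-1/\rho_0$, where $\rho_0\ge1$ is the best constant in
$J(\bz)\le\rho_0M(\bz)$ on $\Z$. Our proofs of Lemma~\ref{le:stable} and
Theorem~\ref{th:main} work for every $\rho>\rho_0$, so letting
$\rho\downarrow\rho_0$ gives that same $\gamma$. Proposition~\ref{pr:jump}
shows that $\rho_0\le2d\omega$. For $d=2$ this reads $\rho_0\le4$, compared
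with $\rho_0\le(2d+1)^3=125$ in \cite{AGKZ}. Thus, on any conforming
triangulation for which \eqref{eq:H} holds, the condition number of the
preconditioned system is at most
\[
\frac{1+\sqrt3/2}{1-\sqrt3/2}=7+4\sqrt3<14 .
\]
\end{remark}

If the penalty exceeds the threshold of Remark~\ref{re:threshold}, the same
argument shows that the preconditioner becomes exact in the incompressible
limit.

\begin{corollary}\label{co:limit}
If $\alpha_0>\alpha_*$, then \eqref{eq:main} holds with
\[
\gamma^2=\frac{(\rho-1)\alpha_1\beta_1}{(\alpha_0-\alpha_*)\beta_0+\rho\,\alpha_1\beta_1}
\le\frac{(\rho-1)\alpha_1}{\alpha_0-\alpha_*}\cdot\frac{2\mu}{d\lambda+2\mu},
\qquad\rho=2d\omega .
\]
\end{corollary}

\begin{proof}
Put $a=(\alpha_0-\alpha_*)\beta_0$ and $b=\alpha_1\beta_1$. By
\eqref{eq:coercive} and \eqref{eq:values}, $\A(\bu)\ge(a+b)M(\bz)$. By
Lemma~\ref{le:energy} and \eqref{eq:values}, $\A(\bu)\ge\A_0(\bz)+bM(\bz)$.
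Proposition~\ref{pr:jump} then gives
\[
\A(\bz)\le\A_0(\bz)+\rho\,bM(\bz)\le\A(\bu)+(\rho-1)bM(\bz)
\le\frac{a+\rho b}{a+b}\,\A(\bu).
\]
The proof of Theorem~\ref{th:main} applies with $(a+\rho b)/(a+b)>1$ in place
of $\rho$.
\end{proof}

\section{Comparison with numerical experiments}\label{sec:num}

We have made no new computations, and we compare only with the values in
\cite[Table~5.1]{AGKZ}, obtained on the unit square with mixed boundary
conditions. In plane strain, $\beta_1/\beta_0=1-2\nu$, where $\nu$ is the
Poisson ratio. For $\alpha_0>\alpha_*$, Corollary~\ref{co:limit} therefore
gives
\[
\gamma^2\le\frac{3\alpha_1}{\alpha_0-\alpha_*}\,(1-2\nu).
\]
The tabulated values decay at this rate. On the finest mesh, the quotient
$\gamma^2/(1-2\nu)$ stays between $0.12$ and $0.14$ as $\nu$ ranges from
$0.25$ to $0.49999$. Those computations use $\alpha_0=4$, which is below our
sufficient threshold $\alpha_*$. They thus illustrate the rate, but they are
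not an instance of the corollary.

\end{document}
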